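# What a Prior on Misspecification Can Guarantee: Efficiency Bounds for Plausible GMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plausible GMM places a prior on the violation of $q$ moment conditions. Its intervals are justified by *ex ante* coverage, meaning coverage when nature draws the violation from that prior. This guarantee requires a further assumption, that the violation is unrelated to the Jacobian of the moments. We determine the best inference that the prior supports without that assumption. For a Gaussian prior at least as dispersed as the sampling noise, an Anderson–Rubin set is exactly optimal at every degree of overidentification. The shortest valid interval for one of $k$ coefficients is longer than the credible interval by a factor of order $\sqrt k+q^{1/4}$. For a broad class of non-Gaussian priors we derive a sharp many-moment efficiency bound and show that it is attained without using the Jacobian. Among i.i.d. priors with bounded support, the usual rate survives if and only if the support is finite. A finite-sample procedure attains the optimal rate in nonlinear models.

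## 1. Introduction

Researchers who doubt their moment conditions can bound the violation or put a distribution on it. Bounds give uniformly valid but often long intervals (Armstrong and Kolesár, 2021). Distributions give much shorter ones. Chernozhukov, Hansen, Kong and Wang (2025, henceforth CHKW) develop the second approach for general moment models under the name plausible GMM (PGMM). Their frequentist justification for its credible regions is a two-stage experiment: nature draws the violation $\mu$ from the prior $\pi$, and then draws data from a distribution with that violation. Their Lemma 1 states that credible regions have nominal coverage in this experiment.

The prior does not fully describe the experiment. Many data distributions share the same violation, and nature must choose one. In particular, the Jacobian may vary with $\mu$, as it does when an omitted factor enters both the outcome equation and the first stage. The lemma holds for linear moments with a fixed Jacobian, a fixed noise covariance and a flat prior on the parameter. When the Jacobian varies with $\mu$, coverage can be arbitrarily close to zero even though the prior is correct.

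This paper asks how much precision the prior itself delivers. We call a confidence set *valid* if it has ex ante coverage however nature completes the experiment, and we find the best valid sets.

Our first result is exact. Suppose the prior is Gaussian and at least as dispersed as the sampling noise. Then the most accurate valid set, on average over Gaussian Jacobians, inverts the $S$ statistic of Stock and Wright (2000) with the PGMM weighting matrix. This yields a closed form for the minimax cost of validity.

Our main result is an efficiency bound for many moments and general i.i.d. priors, including uniform, Student, and spike-and-slab priors. To first order, a valid procedure can do no better than pool the $q$ sample moments and test whether they fit the prior. If the Jacobian is centered and independent of $\mu$, the best rate is $q^{-1/4}$, compared with $q^{-1/2}$ for PGMM and no convergence for worst-case bias intervals. We give the sharp constant and a set that attains it. Every faster procedure has coverage tending to zero under a form of dependence that the data cannot detect.

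The assumption we remove is common to the literature on random misspecification. Conley, Hansen and Rossi (2012) hold the first stage fixed as direct effects are drawn. Kolesár et al. (2015) and Bowden, Davey Smith and Burgess (2015) assume that direct effects are orthogonal to, or independent of, instrument strength. Andrews, Barnhard and Carlson (2026) obtain ex ante coverage for all rotation-invariant priors, assuming explicitly that the violation is conditionally independent of the Jacobian. Kline (2026) treats exchangeable violations with a fixed Jacobian. These last two papers weaken what is known about the prior and retain independence. We are not aware of an optimality theory that retains the prior and drops independence.

The sets we arrive at have familiar forms, and our contribution is to prove that they cannot be improved. Inverting a known distribution for an unobserved quantity underlies both Anderson and Rubin (1949) and Martin and Liu (2013). Lee (2026) studies Anderson–Rubin tests under support restrictions on direct effects. In correctly specified overidentified models, the Anderson–Rubin test is admissible but inefficient (Chernozhukov, Hansen and Jansson, 2009; Andrews, Moreira and Stock, 2006).

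Several of our tools come from other problems. Fourth-root rates are known for confidence balls and signal detection (Li, 1989; Baraud, 2002) and for mixtures (Chen, 1995). The statistic in Theorem 3 is the score for neglected heterogeneity (Chesher, 1984; Gu, 2016). We also use Pratt's (1961) identity and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The new step is to construct experiments that imitate a change in the parameter while preserving the prior exactly.

Section 2 presents the main ideas and Section 3 gives an example. Section 4 states the results, Section 5 concludes, and the Appendix contains the proofs.

## 2. The Approach: Main Ideas

### 2.1 Ex ante coverage

The data $Z_1,\dots,Z_T$ are i.i.d. from $P$. Let $m_P(\theta)=\mathbb E_P\,g(Z_t,\theta)\in\mathbb R^q$ for $\theta\in\mathbb R^k$. The target $\theta_*$ satisfies $m_P(\theta_*)=\mu$.

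A *mechanism* is any joint law $M$ of $(\theta_*,P)$ under which $\mu\sim\pi$. A confidence set $\mathcal C$ is *valid* if
$$
\mathbb P_M(\theta_*\in\mathcal C)\ge 1-\alpha\qquad\text{for every mechanism }M.
$$
CHKW take $(\theta_*,P)$ to be a function of $\mu$. Every mechanism is a mixture of mechanisms of that kind, so both formulations give the same valid sets.

### 2.2 The population problem

Suppose first that $P$ is observed. This is the large-$T$ problem with a fixed prior.

**Proposition 1.** *Let $(\theta,P)$ range over a standard Borel space on which $m_P(\theta)$ is Borel, and suppose a mechanism exists. A nonrandomized set $\mathcal C(P)$ with Borel graph is valid if and only if there is a set $A$ with $\pi(A)\ge1-\alpha$ such that*
$$
\mathcal C(P)\supseteq\{\theta:m_P(\theta)\in A\}\qquad\text{for all }P.
$$

*Proof.* See Appendix 6.1. ∎

The region $A$ cannot depend on the Jacobian. If some Jacobian makes the procedure fail at a given $\mu$, nature may pair the two. Credible regions do depend on the Jacobian, because they guard only against the $k$ directions of $\mu$ that bias the estimator.

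### 2.3 Sampling noise

The preceding argument breaks down with sampling noise, which nature does not control. To study this case we use the linear Gaussian experiment
$$
Y=G\theta_*+\mu+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),\qquad \widehat m(\theta)=Y-G\theta. \tag{1}
$$
The researcher observes $Y$ and the $q\times k$ matrix $G$, and knows $\Omega$. A mechanism is now a law of $(\theta_*,\mu,G)$ with $\mu\sim\pi$, independent of $\varepsilon$. Model (1) is itself a moment model, with $Y$ a Gaussian sample mean. Our lower bounds therefore apply to every model that contains it.

The set $\{\theta:\widehat m(\theta)\in A\}$ is valid whenever $\mathbb P(\mu+\varepsilon\in A)\ge1-\alpha$. We call such sets *Anderson–Rubin (AR) type*. The question is whether anything better exists.

At a false value $\theta=\theta_*-\delta$, the moments equal $\mu+G\delta+\varepsilon$. Nature could make $\theta$ true by declaring $\mu+G\delta$ to be the violation, but this changes the prior. For a uniform prior it even leaves the support. We show that, once noise is added, a small shift can be reproduced very accurately by reweighting the prior within its support. We then subtract the average reweighting, which restores the prior exactly. The remaining discrepancy can be made to depend only on the pooled distribution of the moments, and an AR-type set detects it optimally.

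## 3. Linear IV Example

Let the instruments $D_t$ satisfy $\mathbb E D_tD_t^\top=I$. An omitted factor $D_t^\top\mu$ enters the outcome equation, as in the institutions example of CHKW. If it also enters the first stage with loading $\beta\neq0$, the Jacobian is $G=G_0+\beta\mu$.

Take $k=1$, $\pi=\mathcal N(0,\tau^2I)$ and $\Omega=\sigma^2I$ in (1). With a flat prior on $\theta$, the 95% PGMM interval is
$$
\frac{G^\top Y}{\|G\|^2}\pm\frac{1.96\sqrt{\sigma^2+\tau^2}}{\|G\|}.
$$
If $\|G_0\|^2/q\to1$, the error in its center tends to $\beta\tau^2/(1+\beta^2\tau^2)$ while its length tends to zero.

The problem also arises with few moments. If $G$ is proportional to $\mu$, for example $G=\mu/\|\mu\|$, the ex ante coverage is
$$
\mathbb P\big(|\tau\chi_q+\sigma N|\le1.96\sqrt{\sigma^2+\tau^2}\big),
$$
where $N$ is standard normal and independent of $\chi_q$. As $T\to\infty$ with a fixed prior, $\sigma\to0$ and the coverage tends to $\mathbb P(\chi^2_q\le3.84)$. Lemma 1 of CHKW therefore needs a restriction on how the Jacobian varies with $\mu$.

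The table reports this limiting coverage, together with the cost of repairing it given by Theorem 1(ii).

| Number of moments $q$ | 2 | 4 | 10 | large |
|---|---|---|---|---|
| Coverage of the 95% PGMM interval | 0.85 | 0.57 | 0.05 | $\to0$ |
| Expected length of the optimal valid set, relative to PGMM | 1.12 | 1.27 | 1.50 | $\approx0.73\,q^{1/4}$ |

## 4. Theoretical results

### 4.1 Notation

Fix $\alpha\in(0,1/2)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set $z=\Phi^{-1}(1-\alpha)$. Let $\kappa_d$ be the $1-\alpha$ quantile of $\chi^2_d$, and let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. The rows of $G$ are $G_j^\top$, and $P_G$ is the orthogonal projector on its column space. Confidence sets are jointly measurable and may be randomized.

### 4.2 Exact optimality under Gaussian priors

Let $\pi=\mathcal N(0,\Lambda)$ with $\Lambda$ positive definite, and put $\Sigma=\Omega+\Lambda$. The PGMM weighting matrix is $\Sigma^{-1}$. Let $\widehat\theta$ be the corresponding GMM estimator. The flat-prior credible region and the $S$ set are
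$$
PR=\{\theta:\|G(\theta-\widehat\theta)\|^2_{\Sigma^{-1}}\le\kappa_k\},\qquad
\mathcal S=\{\theta:\|\widehat m(\theta)\|^2_{\Sigma^{-1}}\le\kappa_q\}.
$$
Let $M_0$ be the mechanism in which $\theta_*$ is fixed and the columns of $G$ are i.i.d. $\mathcal N(0,\Sigma)$, independent of $\mu$. Write $\mathbb E_{\theta_*,G}$ for expectation when $\theta_*$ and a full-rank $G$ are fixed and $\mu\sim\pi$.

**Theorem 1 (Optimality of the $S$ set).** *Suppose $\Lambda\succeq\Omega$.*

*(i) The set $\mathcal S$ is valid. For every valid $\mathcal C$ and every $\theta$,*
$$
\mathbb P_{M_0}(\theta\in\mathcal C)\ge\mathbb P_{M_0}(\theta\in\mathcal S).
$$
*For $\theta\ne\theta_*$, equality holds only if the two events coincide almost surely.*

*(ii) If $q>k$, then*
$$
\inf_{\mathcal C\text{ valid}}\ \sup_{\theta_*,G}\ \frac{\mathbb E_{\theta_*,G}\operatorname{vol}(\mathcal C)}{\operatorname{vol}(PR)}
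=\frac{\mathbb E(\kappa_q-\chi^2_{q-k})_+^{k/2}}{\kappa_k^{k/2}},
$$
*and $\mathcal S$ attains the infimum.*

*(iii) For $1\le k\le q$, consider valid intervals for the first coordinate of $\theta_*$. The corresponding minimax ratio of expected length to the length of the PGMM interval is of exact order $\sqrt k+q^{1/4}$, with constants depending only on $\alpha$. The projection of $\mathcal S$ attains this order.*

*Proof.* See Appendix 6.2. ∎

The lower bounds in (i) and (ii) use only mechanisms in which $G$ is linear in $\mu$ plus independent Gaussian noise. Protection against linear confounding is thus as costly as protection against all dependence.

Without $\Lambda\succeq\Omega$, part (i) still holds whenever $\|\theta-\theta_*\|^2\le\lambda_{\min}(\Sigma^{-1/2}\Lambda\Sigma^{-1/2})$. Under $M_0$, the set $\mathcal S$ has radius of order $q^{-1/4}$. The fourth-root rate therefore applies as soon as the ratio of prior variance to noise variance is large relative to $q^{-1/2}$.

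Like other AR sets, $\mathcal S$ can be empty or misleadingly short. The union $\mathcal S\cup PR$ avoids this, remains valid, and adds at most one to the ratio in (ii).

Knowledge of the prior's scale is essential. Let $\mu\sim\mathcal N(0,\tau_0^2I)$, and let $G$ have standard normal entries that are independent of each other and of $\mu$. Then $\mu+G\delta\sim\mathcal N(0,(\tau_0^2+\|\delta\|^2)I)$. A set that is valid for every scale in $[\tau_0,\tau_1]$ must therefore contain each $\theta$ within distance $\sqrt{\tau_1^2-\tau_0^2}$ of $\theta_*$ with probability at least $1-\alpha$, for all $q$.

### 4.3 The efficiency bound for general priors

We now fix $k$ and let $q\to\infty$. Misspecification is local, and the moments are scaled to have unit noise variance.

**Assumption 1 (Prior).** *$\Omega=I$ and $\pi=F^{\otimes q}$. The law $F$ dominates a positive multiple of Lebesgue measure on some interval. Moreover, $F(dx)=F_0(dx)+p(x)\,dx$, where $F_0\ge0$ has bounded support and $p\ge0$ satisfies, for every $c>0$,*
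$$
\int\big(|p(x-v)-p(x)|-c\,p(x)\big)_+dx=o(v^4)\qquad(v\to0).
$$

Either component may be zero. The assumption covers uniform and Gaussian laws, and densities with a Lipschitz logarithm, such as the Laplace and Student densities. It also covers finite mixtures of these with point masses. Neither symmetry nor finite moments are required.

Validity is required under all mechanisms. We evaluate precision under the following ones.

**Assumption 2 (Regular mechanism).** *$\theta_*$ is fixed, and the pairs $(\mu_j,G_j)$ are i.i.d. with law $w(x,\gamma)F(dx)H(d\gamma)$ and marginals $F$ and $H$. The law $H$ has bounded support. The function $w$ satisfies $0<w_-\le w\le w_+<\infty$ and is Lipschitz in $x\in\mathbb R$, uniformly in $\gamma$.*

We call a regular mechanism *centered independent* if $w\equiv1$, $\mathbb EG_j=0$, and $V=\mathbb EG_jG_j^\top$ is nonsingular.

Let $f=F*\phi$ be the density of $U_j=\mu_j+\varepsilon_j$, and write $\|s\|_f^2=\int s^2f$. For $u\in\mathbb R^k$, define
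$$
\bar G_l(y)=\mathbb E\big[(G_j^\top u)^l\mid U_j=y\big],\qquad
s_1=-\frac{(f\bar G_1)'}{f},\qquad s_2=\frac{(f\bar G_2)''}{2f}.
$$

**Theorem 2 (Efficiency bound).** *Let Assumptions 1 and 2 hold for a mechanism $M$, and let $\mathbb P(G_j^\top u\neq0)>0$. Define $\theta_q$ and $s$ as follows.*

*(a) If $\mathbb E[G_j^\top u\mid\mu_j]$ is not almost surely zero, set $\theta_q=\theta_*-q^{-1/2}u$ and $s=s_1$.*

*(b) Otherwise, set $\theta_q=\theta_*-q^{-1/4}u$ and $s=s_2$.*

*Then $0<\|s\|_f<\infty$, and every sequence of valid sets satisfies*
$$
\liminf_{q\to\infty}\mathbb P_M(\theta_q\in\mathcal C_q)\ge\Phi(z-\|s\|_f). \tag{2}
$$
*The bound is attained by the valid AR-type set $\{\theta:\sum_js(\widehat m_j(\theta))\le c_q\}$, where $c_q$ is the $1-\alpha$ quantile of $\sum_js(U_j)$.*

*Proof.* See Appendix 6.4. ∎

The proof uses only mechanisms with i.i.d. rows, so (2) also holds if validity is required only for those.

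To compare (2) with the usual bound, let $w\equiv1$ and write $\mathcal I_l=\int (f^{(l)})^2/f$. If independence is known, the information per moment is $\mathcal I_1\,\mathbb E[G_jG_j^\top]$. Case (a) shows that the prior alone supports only $\mathcal I_1\,\mathbb E[G_j]\mathbb E[G_j]^\top$. All first-order information from variation across rows of the Jacobian comes from the independence assumption.

Case (a) also shows that dependence can help a valid procedure. When the rows of the Jacobian are correlated with the violations, a wrong $\theta$ changes the pooled distribution of the moments at first order.

The optimal score depends on $M$ and $u$, but a single set attains all these rates. It inverts the Kolmogorov–Smirnov test of $\{\widehat m_j(\theta)\}_{j\le q}$ against $f$; see the end of Appendix 6.4.

**Corollary 1 (Undetectable failure).** *Let Assumption 1 hold, let $M$ be centered independent, and let $\|\theta_q-\theta_*\|=o(q^{-1/4})$. There are mechanisms $M_q$ with i.i.d. rows and true value $\theta_q$ such that the laws of $(Y,G)$ under $M_q$ and $M$ merge in total variation. Hence any procedure that excludes $\theta_q$ with probability tending to one under $M$ has coverage tending to zero under $M_q$.*

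*Proof.* See Appendix 6.4. ∎

The corollary applies to every procedure that contracts at rate $q^{-1/2}$ under independence, including procedures that begin with a specification test.

In the centered independent case, $s_2$ is proportional to $f''/f$ for every $H$ and $u$. One set is therefore efficient for all of them:
$$
\mathcal C_q^*=\Big\{\theta:\ \frac1{\sqrt q}\sum_j\frac{f''}{f}(\widehat m_j(\theta))\le c_q^*,\quad
\frac1{\sqrt q}\sum_j\Big(f(\widehat m_j(\theta))-\textstyle\int f^2\Big)\ge-\log q\Big\}.
$$
The second condition removes distant values of $\theta$. The constant $c_q^*$ is the $1-\alpha+e^{-2\log^2q}$ quantile of $q^{-1/2}\sum_j(f''/f)(U_j)$. It is defined once $e^{-2\log^2q}<\alpha$ and can be simulated from the prior.

**Theorem 3 (Smallest expected volume).** *Let Assumption 1 hold and let $M$ be centered independent. Let the parameter spaces $\Theta_q$ contain a fixed neighborhood of $\theta_*$ and satisfy $\log\operatorname{vol}(\Theta_q)=o(q)$. Then*
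$$
\lim_{q\to\infty}q^{k/4}\inf_{\mathcal C\text{ valid}}\mathbb E_M\operatorname{vol}(\mathcal C\cap\Theta_q)
=\frac{\omega_k}{\sqrt{\det V}}\Big(\frac4{\mathcal I_2}\Big)^{k/4}\mathbb E(z-N)_+^{k/2}.
$$
*The sets $\mathcal C_q^*$ are valid and attain this limit.*

*Proof.* See Appendix 6.5. ∎

Some richness of the prior is necessary for these conclusions. The next result identifies the bounded priors that retain the usual rate.

**Theorem 4 (When the usual rate survives).** *Let $\Omega=I$ and $\pi=F^{\otimes q}$, where $F$ is any law with bounded support. Let $M$ be centered independent, and set $\theta_q=\theta_*-q^{-1/2}u$.*

*(i) If the support of $F$ is infinite, every valid sequence satisfies $\liminf_q\mathbb P_M(\theta_q\in\mathcal C_q)\ge1-\alpha$ for every $u$.*

*(ii) If the support is finite, some valid sequence satisfies $\limsup_q\mathbb P_M(\theta_q\in\mathcal C_q)=O(\|u\|^{-2})$ as $\|u\|\to\infty$.*

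*Proof.* See Appendix 6.6. ∎

### 4.4 Finite-sample inference in nonlinear models

We return to the data model of Section 2.1, with $T\ge2$ and $\mathbb E_\pi\|\mu\|^4<\infty$. We restrict $P$ only by a known bound $\operatorname{Var}_Pg(Z_t,\theta)\preceq\sigma^2I$ for all $\theta$. No smoothness or identification condition is imposed. Following Chen and Qin (2010), estimate $\|m_P(\theta)\|^2$ by
$$
\widehat Q(\theta)=\frac1{T(T-1)}\sum_{s\ne t}g(Z_s,\theta)^\top g(Z_t,\theta).
$$
Define
$$
v_T^2=\operatorname{Var}_\pi\|\mu\|^2+\frac{4\sigma^2\mathbb E_\pi\|\mu\|^2}{T}+\frac{2q\sigma^4}{T(T-1)},\qquad
\mathcal C_T=\Big\{\theta:\big|\widehat Q(\theta)-\mathbb E_\pi\|\mu\|^2\big|\le \frac{v_T}{\sqrt\alpha}\Big\}.
$$

**Theorem 5 (Finite-sample validity and precision).**

*(i) $\mathcal C_T$ is valid for all $T$, $q$ and $k$.*

*(ii) Suppose $\pi$ has mean zero and covariance at most $\tau^2I$. Fix $\theta$ and a mechanism under which $\Delta=m_P(\theta)-m_P(\theta_*)$ is nonrandom. If $\|\Delta\|^2\ge2v_T/\sqrt\alpha$, then*
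$$
\mathbb P(\theta\in\mathcal C_T)\le\frac{8v_T^2}{\|\Delta\|^4}+\frac{32(\tau^2+\sigma^2/T)}{\|\Delta\|^2}.
$$

*(iii) Suppose $g$ is linear in a scalar $\theta$, and $\widehat Q$ has leading coefficient $\widehat a\ne0$. Then $\mathcal C_T$ consists of at most two intervals, with total length at most $2\{2v_T/(\sqrt\alpha\,|\widehat a|)\}^{1/2}$.*

*Proof.* See Appendix 6.7. ∎

For a centered prior with covariance $\tau^2I$, we have $\operatorname{Var}\|\mu\|^2\lesssim\tau^4q$ if its coordinates are independent with bounded kurtosis. The thin-shell theorem of Klartag and Lehec (2025) gives the same bound, with a universal constant, if the prior is log-concave. In both cases $\mathcal C_T$ resolves moment differences of order $q^{1/4}(\tau^2+\sigma^2/T)^{1/2}$. This matches the lower bounds of Theorems 1 and 2.

Part (iii) holds under every mechanism. Since $\widehat a$ estimates $\|G\|^2$, the prior locates $\theta_*$ in two intervals of total length $O(q^{-1/4})$ whenever $\widehat a$ is of order $q$ and $v_T$ is of order $\sqrt q$.

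## 5. Conclusion

The precision of plausible GMM has two sources: the prior, and the assumption that the Jacobian is uninformative about the violation. Our results separate them. With many moments and a centered Jacobian independent of the violation, the prior alone gives the rate $q^{-1/4}$. The improvement to $q^{-1/2}$ comes from assuming that independence, which the data cannot verify to the required accuracy. A researcher who accepts the assumption can use PGMM. One who does not should report an AR-type set, whose cost is modest when there are few moments.

Our sharp constants for non-Gaussian priors require i.i.d. coordinates and spherical noise. The lower bounds extend to any $\Omega\succeq I$, and to priors $F^{\otimes q}*\pi'$ with $\pi'$ arbitrary, because the extra components can be simulated and added to $Y$. We have not determined the sharp constants in those cases.

## 6. Appendix: Proofs

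### 6.1 Proof of Proposition 1

Sufficiency is immediate. For necessity, let $B=\{m_P(\theta):\theta\notin\mathcal C(P)\}$ and $A=B^c$. The required inclusion holds by construction.

The set $B$ is analytic. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), there is a universally measurable map assigning to each $\mu\in B$ a pair $(\theta,P)$ with $m_P(\theta)=\mu$ and $\theta\notin\mathcal C(P)$. Use this map on $B$, and use the conditional law of any existing mechanism on $A$. The resulting mechanism has coverage $\pi(A)$, so $\pi(A)\ge1-\alpha$. ∎

### 6.2 Proof of Theorem 1

Multiply (1) by $\Sigma^{-1/2}$, so that $\Sigma=I$ and $\Lambda\succeq I/2$.

**Part (i).** Under every mechanism $\widehat m(\theta_*)\sim\mathcal N(0,I)$, so $\mathcal S$ has coverage exactly $1-\alpha$. This also settles the case $\theta=\theta_*$.

Otherwise, put $\delta=\theta_*-\theta$, $t=\|\delta\|$, $X=G\delta/t$ and $R=\widehat m(\theta)$. The data are equivalent to $(R,X,G_\perp)$, where $G_\perp=G-X\delta^\top/t$. Under $M_0$, the matrix $G_\perp$ is independent of $(R,X)$, and $R=\mu+\varepsilon+tX$. Hence
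$$
R\sim\mathcal N(0,(1+t^2)I),\qquad X\mid R\sim\mathcal N(aR,bI),\qquad a=\frac t{1+t^2},\quad b=\frac1{1+t^2}.
$$

Define a mechanism $M_1$ with true value $\theta$ as follows. Draw $\mu\sim\pi$, draw $G_\perp$ independently with its law under $M_0$, and set
$$
X=a\Lambda^{-1}\mu+\zeta,\qquad \zeta\sim\mathcal N\big(0,(a^2+b)I-a^2\Lambda^{-1}\big)\ \text{independent}.
$$
This covariance is positive semidefinite if and only if
$$
\lambda_{\min}(\Lambda)\ge\frac{a^2}{a^2+b}=\frac{t^2}{1+2t^2}.
$$
The right side is at most $\min(1/2,t^2)$. This covers both the theorem and the extension stated after it.

Under $M_1$, we have $R=\mu+\varepsilon\sim\mathcal N(0,I)$, $\operatorname{Cov}(X,R)=aI$ and $\operatorname{Var}X=(a^2+b)I$. Thus $X\mid R\sim\mathcal N(aR,bI)$ again. The likelihood ratio of the data under $M_0$ relative to $M_1$ is therefore the ratio of the two densities of $R$, which is strictly increasing in $\|R\|$.

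By validity, $1\{\theta\notin\mathcal C\}$ is a level $\alpha$ test of $M_1$. By the Neyman–Pearson lemma, $1\{\|R\|^2>\kappa_q\}$ is the almost surely unique most powerful such test against $M_0$.

**Part (ii).** Let $\rho$ be the stated ratio. The set $\mathcal S$ is an ellipsoid with the same shape as $PR$ and squared radius $(\kappa_q-\|(I-P_G)Y\|^2)_+$. Hence $\mathbb E_{\theta_*,G}\operatorname{vol}(\mathcal S)=\rho\operatorname{vol}(PR)$ for every $(\theta_*,G)$.

Integrating (i) over $\theta$ gives
$$
\mathbb E_{M_0}\operatorname{vol}(\mathcal C)\ge\rho\,\mathbb E_{M_0}\operatorname{vol}(PR).
$$
The right side is finite, since $\mathbb E\det(G^\top G)^{-1/2}=\prod_{i=0}^{k-1}\mathbb E\chi_{q-i}^{-1}<\infty$ for $q>k$. So the supremum of the ratio for $\mathcal C$ is at least $\rho$.

**Part (iii).** Let $s_G^2=[(G^\top G)^{-1}]_{11}$. The length of the PGMM interval is a constant multiple of $s_G$. The projection of $\mathcal S$ has expected length
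$$
2s_G\,\mathbb E(\kappa_q-\chi^2_{q-k})_+^{1/2}\lesssim s_G(k+\sqrt q)^{1/2}.
$$

For the lower bound, let a valid interval have length $L$, and work under $M_0$ with $\theta_*=0$. Write $\mu=\mu^{(1)}+\mu^{(2)}$ with independent Gaussian summands and $\mu^{(1)}\sim\mathcal N(0,I/2)$. Set
$$
\theta^\pm=(G^\top G)^{-1}G^\top\mu^{(1)}\pm\|P_G\mu^{(1)}\|\,(G^\top G)^{-1}e_1/s_G,\qquad \mu^\pm=\mu^{(1)}-G\theta^\pm.
$$
Then $\|\mu^\pm\|=\|\mu^{(1)}\|$. A common rotation of $(\mu^{(1)},G)$ preserves their joint law and rotates $\mu^\pm$. It follows that $\mu^\pm\sim\mathcal N(0,I/2)$.

Thus $(\theta^\pm,\mu^\pm+\mu^{(2)},G)$ are two mechanisms that produce the same data as $M_0$. The interval contains both $\theta_1^+$ and $\theta_1^-$ with probability at least $1-2\alpha$. On that event,
$$
L/s_G\ge2\|P_G\mu^{(1)}\|,
$$
and the right side is distributed as $\sqrt2\chi_k$. There is $c>0$ such that $\mathbb P(\chi_k\le c\sqrt k)\le(1-2\alpha)/2$ for all $k$. Hence $\mathbb E[L/s_G]\gtrsim\sqrt k$, which suffices when $k>q/2$.

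Suppose $k\le q/2$. Appending $k-1$ simulated Gaussian columns turns the interval into a valid set for the one-parameter model. By the proof of (ii),
$$
\mathbb EL\ge2\,\mathbb E\chi_q^{-1}\,\mathbb E(\kappa_q-\chi^2_{q-1})_+^{1/2}\gtrsim q^{-1/4}.
$$
Also $\mathbb Es_G=\mathbb E\chi_{q-k+1}^{-1}\lesssim q^{-1/2}$. The supremum of the ratio is therefore $\gtrsim q^{1/4}$ as well. ∎

### 6.3 Four lemmas

Under Assumption 2, write $F_\gamma=w(\cdot,\gamma)F$ and $f_\gamma=F_\gamma*\phi$. Then $w_-f\le f_\gamma\le w_+f$ and $\int f_\gamma\,dH=f$.

At $\theta=\theta_*-\delta$, put $R_j=\widehat m_j(\theta)$. The pairs $(G_j,R_j)$ are i.i.d. with density
$$
b_\gamma(y)=f_\gamma(y-\gamma^\top\delta)
$$
with respect to $H(d\gamma)\,dy$. Let $\bar f=\int b_\gamma\,dH$ be the density of $R_j$, and let $h_q=\sqrt q\,(\bar f-f)/f$.

**Lemma 1 (Moment bounds).** *For any $F$, any $l\ge0$ and any $r<\infty$, the functions $f_\gamma^{(l)}(\cdot-v)/f$ and $f/f_\gamma(\cdot-v)$ are bounded in $L^r(f)$, uniformly in $\gamma$ and $|v|\le1$.*

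*Proof.* Bayes' formula, together with Jensen's inequality for the second bound, gives
$$
\frac{|f_\gamma^{(l)}(y-v)|}{f(y)}\le w_+\mathbb E\Big[\frac{|\phi^{(l)}(\varepsilon_j-v)|}{\phi(\varepsilon_j)}\Bigm|U_j=y\Big],\qquad
\frac{f(y)}{f_\gamma(y-v)}\le\frac1{w_-}\mathbb E\Big[\frac{\phi(\varepsilon_j)}{\phi(\varepsilon_j-v)}\Bigm|U_j=y\Big].
$$
The variables inside the expectations have moments of every order, bounded uniformly in $|v|\le1$. Conditional expectation is a contraction on $L^r$. ∎

Taylor's formula with integral remainder and Lemma 1 give, in every $L^r(f)$ as $\delta\to0$,
$$
\frac{\bar f-f}{f}=-\frac{\int\gamma^\top\delta\,f_\gamma'\,dH}{f}+\frac{\int(\gamma^\top\delta)^2f_\gamma''\,dH}{2f}+O(\|\delta\|^3). \tag{3}
$$

**Lemma 2 (Imitating a shift by reweighting).** *Under Assumptions 1 and 2, for all small $|v|$ there are signed measures $D_{\gamma,v}$, measurable in $(\gamma,v)$, such that*
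$$
|D_{\gamma,v}|\le\frac{w_-}3F,\qquad
\sup_\gamma\big\|D_{\gamma,v}*\phi-\{f_\gamma(\cdot-v)-f_\gamma\}\big\|_{L^1(dy)}=o(v^4).
$$

*Proof.* Put $\eta=w_-/6$ and $D_{\gamma,0}=0$. We treat the two components of $F$ separately and add the results.

*The component $p$.* The function $d_1(x)=w(x-v,\gamma)p(x-v)-w(x,\gamma)p(x)$ satisfies
$$
|d_1|\le w_+|p(\cdot-v)-p|+O(|v|)\,p.
$$
Truncate it to $[-\eta p,\eta p]$. By Assumption 1 with $c=\eta/(2w_+)$, this changes it by $o(v^4)$ in $L^1$. Convolution with $\phi$ does not increase that error.

*The component $F_0$.* After a translation, we may assume $F(dx)\ge c_0\,dx$ on $[-r,r]$. Let $\nu$ be the shift of $w(\cdot,\gamma)F_0$ by $v$, minus $w(\cdot,\gamma)F_0$. Choose $K\ge r$ so that $\nu$ is supported in $[-K,K]$ for $|v|\le1$.

Let $P_l$ be the Legendre polynomials, orthonormal for Lebesgue measure on $[-r,r]$. Their coefficients grow at most geometrically in $l$. Hence there is $B\ge2$ with $|P_l|,|P_l'|\le B^{l+1}$ on $[-K,K]$. Define
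$$
d_0(x)=1\{|x|\le r\}\sum_{l=0}^n\Big(\int P_l\,d\nu\Big)P_l(x),\qquad n=\Big\lfloor\frac{\log(1/|v|)}{4\log B}\Big\rfloor.
$$
The measure $w(\cdot,\gamma)F_0$ has mass at most one, so $|\int P_l\,d\nu|\le|v|B^{l+1}$. Consequently
$$
|d_0|\le(n+1)B^2|v|^{1/2}\to0,
$$
and $|d_0(x)|\,dx\le\eta F(dx)$ for small $|v|$.

The measure $\varrho=\nu-d_0\,dx$ annihilates all polynomials of degree at most $n$. It is supported in $[-K,K]$ and has total variation at most 3 for small $|v|$. Use the Cauchy–Schwarz inequality and the Hermite expansion $\phi(y-x)=\phi(y)\sum_lx^l\mathrm{He}_l(y)/l!$ to obtain
$$
\|\varrho*\phi\|_{L^1}^2\le\int\frac{(\varrho*\phi)^2}{\phi}=\sum_{l>n}\frac{(\int x^l\,d\varrho)^2}{l!}\le\frac{9e^{K^2}K^{2n+2}}{(n+1)!}.
$$
Since $n$ is of order $\log(1/|v|)$, the right side vanishes faster than every power of $v$. ∎

**Lemma 3 (Density).** *Suppose the support of $F$ has an accumulation point. Then the functions $\bar a(y)=\mathbb E[a(\mu_j)\mid U_j=y]$, with $a$ bounded, are dense in $L^2(f)$.*

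*Proof.* Suppose $\psi\in L^2(f)$ is orthogonal to all of them. Then $\psi*\phi=0$ $F$-almost everywhere.

We have $f(y)\ge c\,e^{-(|y|+K)^2/2}$ for some $c,K>0$. By the Cauchy–Schwarz inequality, $\int|\psi(y)|\phi(y)e^{t|y|}dy<\infty$ for every $t$. So
$$
e^{x^2/2}(\psi*\phi)(x)=\int\psi(y)\phi(y)e^{xy}dy
$$
is an entire function of $x$. It vanishes on the support of $F$, and hence everywhere. Uniqueness of Fourier transforms gives $\psi=0$. ∎

**Lemma 4 (Comparison).** *Let $M$ be regular and $\theta_q\to\theta_*$. Let $M_q$ be a mechanism with true value $\theta_q$ under which the pairs $(G_j,R_j)$ are i.i.d. with density*
$$
n_\gamma(y)=b_\gamma(y)+q^{-1/2}f(y)\zeta_q(\gamma,y)+e_q(\gamma,y).
$$
*Suppose that $\iint\zeta_qf\,dy\,dH=0$, that $\zeta_q\to\zeta$ in $L^4(H\otimes f)$, and that $\iint|e_q|\,dy\,dH=o(1/q)$. Put*
$$
\lambda^2=\iint\zeta^2f^2/f_\gamma\,dy\,dH.
$$
*Then every valid sequence satisfies $\liminf\mathbb P_M(\theta_q\in\mathcal C_q)\ge\Phi(z-\lambda)$. If $\lambda=0$, the laws of the data under $M$ and $M_q$ merge in total variation.*

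*Proof.* The likelihood ratio of $M_q$ to $M$ is $L_q=\prod_j(1+\xi_j+\xi_j')$. Here $\xi_j=q^{-1/2}\zeta_qf/b$ and $\xi_j'=e_q/b$, both evaluated at $(G_j,R_j)$. Under $M$, we have $\mathbb E\sum_j|\xi_j'|\to0$ and $\mathbb E\xi_j=0$.

By Lemma 1, $f/b_\gamma$ is bounded in every $L^r(H\otimes f)$. It converges pointwise to $f/f_\gamma$, and hence in every $L^r$. Hölder's inequality gives $q\,\mathbb E\xi_j^2\to\lambda^2$ and $\mathbb E|\xi_j|^3=O(q^{-3/2})$. Lyapunov's theorem and a second-order expansion of the logarithm now yield
$$
L_q\to_d L=\exp(\lambda N-\lambda^2/2).
$$

If $\lambda=0$, the total variation distance $\mathbb E(1-L_q)_+$ tends to zero, which proves both claims. If $\lambda>0$, let $\varphi_q=1\{\theta_q\notin\mathcal C_q\}$. Validity gives $\mathbb E[\varphi_qL_q]\le\alpha$. So for every $t>0$,
$$
\mathbb E\varphi_q\le t\alpha+\mathbb E(1-tL_q)_+\to t\alpha+\mathbb E(1-tL)_+.
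$$
Choose $t$ so that $tL<1$ exactly when $N<\lambda-z$. The limit is then $t\alpha+\Phi(\lambda-z)-t\Phi(-z)=\Phi(\lambda-z)$. ∎

### 6.4 Proofs of Theorem 2 and Corollary 1

By (3), $h_q\to s$ in every $L^r(f)$. In case (b), this uses the fact that the first term of (3) vanishes.

The function $f\bar G_l$ is integrable, so $s_l=0$ only if $f\bar G_l=0$. It is the convolution of $\phi$ with the measure $\mathbb E[(G_j^\top u)^l\mid\mu_j=x]F(dx)$. That measure is nonzero for $l=1$ in case (a) and for $l=2$ in case (b). Hence $0<\|s\|_f<\infty$.

**Step 1: a mechanism under which $\theta_q$ is true.** Let $\delta=\theta_*-\theta_q$, $D_\gamma=D_{\gamma,\gamma^\top\delta}$ and $\bar D=\int D_\gamma\,dH$. Fix a bounded function $a(\gamma,x)$ with $\int a(\gamma,x)\,dH(\gamma)=0$ for every $x$. Define
$$
K_\gamma=F_\gamma+D_\gamma-\bar D+q^{-1/2}a(\gamma,\cdot)F.
$$
For large $q$, each of the last three terms is bounded in absolute value by $w_-F/3$. Since $F_\gamma\ge w_-F$, we have $K_\gamma\ge0$. Moreover, $\int K_\gamma\,dH=F$ exactly.

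Thus $H(d\gamma)K_\gamma(dx)$ is a probability measure whose $x$-marginal is $F$. Let $M_q$ draw the pairs $(G_j,\mu_j)$ i.i.d. from it and take $\theta_q$ as the true value.

**Step 2: comparison with $M$.** Put $\bar a(\gamma,y)=\int a(\gamma,x)\phi(y-x)F(dx)/f(y)$. By Lemma 2, the density of $(G_j,R_j)$ under $M_q$ is
$$
K_\gamma*\phi=b_\gamma-(\bar f-f)+q^{-1/2}f\bar a+e_q,\qquad \iint|e_q|\,dy\,dH=o(\|\delta\|^4)=o(1/q).
$$
Lemma 4 applies with $\zeta_q=\bar a-h_q$. It gives the lower bound $\Phi(z-\lambda_a)$, where
$$
\lambda_a^2=\iint(\bar a-s)^2\frac{f^2}{f_\gamma}\,dy\,dH.
$$

**Step 3: choice of $a$.** Consider
$$
a^\circ(\gamma,y)=s(y)\{1-f_\gamma(y)/f(y)\}.
$$
This function belongs to $L^2(H\otimes f)$ and has $H$-mean zero for each $y$.

By Lemma 3 and the density of finite sums of products, $a^\circ$ can be approximated in $L^2(H\otimes f)$ by functions $\bar a$ with $a$ bounded. Subtracting the $H$-mean of $a$ does not increase the approximation error, so we may take $a$ as in Step 1. Since $f/f_\gamma\le1/w_-$, the value $\lambda_a^2$ can be made arbitrarily close to
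$$
\iint(a^\circ-s)^2\frac{f^2}{f_\gamma}\,dy\,dH=\iint s^2f_\gamma\,dy\,dH=\|s\|_f^2.
$$
This proves (2).

**Step 4: attainment.** Under every mechanism, the $\widehat m_j(\theta_*)$ are i.i.d. with density $f$. The stated set is therefore valid. Since $\int sf=0$, we have $c_q/\sqrt q\to z\|s\|_f$.

At $\theta_q$ under $M$, the statistic $q^{-1/2}\sum_js(R_j)$ has mean $\int sh_qf\to\|s\|_f^2$ and variance tending to $\|s\|_f^2$. The third absolute moments of $s(R_j)$ are bounded. By Lyapunov's theorem, the acceptance probability tends to $\Phi(z-\|s\|_f)$. ∎

**Proof of Corollary 1.** Here (3) gives $h_q\to0$ in every $L^r(f)$. Apply Steps 1 and 2 with $a=0$. Then $\lambda=0$ in Lemma 4. ∎

**The Kolmogorov–Smirnov set.** This set is valid because it is of AR type. At $\theta_q$, $\sqrt q$ times the Kolmogorov distance between $\bar f$ and $f$ converges to $\sup_y|\int_{-\infty}^ysf|>0$. Replacing $u$ by $tu$ multiplies this limit by $t$ in case (a) and by $t^2$ in case (b). By the Dvoretzky–Kiefer–Wolfowitz inequality, the limit superior of the acceptance probability tends to zero as $t\to\infty$.

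### 6.5 Proof of Theorem 3

Here $s_2=(u^\top Vu/2)f''/f$. Put $\delta=q^{-1/4}u$. By Fubini's theorem,
$$
q^{k/4}\,\mathbb E\operatorname{vol}(\mathcal C\cap\Theta_q)=\int\mathbb P(\theta_*-\delta\in\mathcal C\cap\Theta_q)\,du. \tag{4}
$$
By Theorem 2 and Fatou's lemma, the limit inferior along any valid sequence is at least
$$
\int\Phi\big(z-\tfrac12\sqrt{\mathcal I_2}\,u^\top Vu\big)\,du
=\mathbb E\operatorname{vol}\{u:u^\top Vu\le2(z-N)/\sqrt{\mathcal I_2}\}.
$$
This is the stated constant.

Since $0\le f\le1$, Hoeffding's inequality shows that the second condition in $\mathcal C_q^*$ fails at $\theta_*$ with probability at most $e^{-2\log^2q}$. Hence $\mathcal C_q^*$ is valid, and $c_q^*\to z\sqrt{\mathcal I_2}$. As in Step 4 above, its integrand in (4) has limit superior at most $\Phi(z-\frac12\sqrt{\mathcal I_2}\,u^\top Vu)$. It remains to dominate the integrand. Let $K$ be a large constant, and let $c,c',C$ denote positive constants.

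*The range $\|u\|^2\le K\log q$.* By (3), the first statistic has mean
$$
\tfrac12\mathcal I_2\,u^\top Vu+O(q^{-1/4}\|u\|^3)\ge c\|u\|^2
$$
for large $q$. Its central moments of every fixed order are bounded, by Lemma 1 and the Marcinkiewicz–Zygmund inequality. Markov's inequality bounds the acceptance probability by $C(1+\|u\|)^{-k-1}$.

*The range $\|u\|^2>K\log q$.* The Fourier transform of $f$ is bounded away from zero near the origin. Plancherel's theorem therefore gives $\int\{f(y+v)-f(y)\}^2dy\ge c\min(v^2,1)$. Since $G_j$ is bounded and $V$ is nonsingular,
$$
d:=\sqrt q\Big(\int f^2-\mathbb Ef(R_j)\Big)=\frac{\sqrt q}2\,\mathbb E\int\{f(y+G_j^\top\delta)-f(y)\}^2dy\ge c'\min(\|u\|^2,\sqrt q).
$$
For large $K$ and $q$, we have $d\ge2\log q$. By Hoeffding's inequality, the second condition then holds with probability at most $e^{-d^2/2}$.

On $\|\delta\|\le1$, this gives an integrable bound $e^{-c\|u\|^4}$. The region $\|\delta\|>1$ contributes at most $q^{k/4}\operatorname{vol}(\Theta_q)e^{-cq}\to0$ to (4). The reverse Fatou lemma completes the proof. ∎

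### 6.6 Proof of Theorem 4

**Part (i).** Fix a bounded function $a(x)$. Let $M_q$ have true value $\theta_q$ and i.i.d. rows with law
$$
\{1+q^{-1/2}(\gamma^\top u)\,a(x)\}\,F(dx)H(d\gamma).
$$
For large $q$ this is a probability measure, and its $x$-marginal is $F$ because $H$ is centered.

By Lemma 1 and Taylor's formula, Lemma 4 applies with $e_q=0$ and $\zeta=(\gamma^\top u)(\bar a+f'/f)$. Thus
$$
\lambda^2=u^\top Vu\,\|\bar a+f'/f\|_f^2.
$$
A bounded infinite support has an accumulation point. By Lemma 3, $\lambda$ can be made arbitrarily small, and $\Phi(z)=1-\alpha$.

**Part (ii).** By Hermite interpolation, choose a polynomial $Q$ with $Q=0$ and $Q'=1$ on the support of $F$. Convolution with $\phi$ is a bijection on polynomials, so $Q=\psi*\phi$ for some polynomial $\psi$. Let $\bar v$ be the maximum of $\mathbb E\psi(x+N)^2$ over the support. Applying $\psi$ coordinatewise, define
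$$
\mathcal C_q=\{\theta:\|P_G\,\psi(\widehat m(\theta))\|^2\le k\bar v/\alpha\}.
$$
Given $(\theta_*,\mu,G)$, the variables $\psi(U_j)$ are independent, with mean zero and variance at most $\bar v$. Markov's inequality gives validity.

At $\theta_q$ under $M$, the vector $q^{-1/2}\sum_jG_j\psi(R_j)$ has mean
$$
\sqrt q\,\mathbb E\big[G_jQ(\mu_j+q^{-1/2}G_j^\top u)\big]\to Vu.
$$
Its covariance tends to $V\,\mathbb E\psi(U_j)^2$, and $G^\top G/q\to_pV$. Chebyshev's inequality gives the claim. ∎

### 6.7 Proof of Theorem 5

Write $m=m_P(\theta)$ and $\Omega_P=\operatorname{Var}_Pg(Z_t,\theta)$. Centering the summands of $\widehat Q$ gives
$$
\mathbb E_P\widehat Q(\theta)=\|m\|^2,\qquad
\operatorname{Var}_P\widehat Q(\theta)=\frac{4m^\top\Omega_Pm}T+\frac{2\operatorname{tr}\Omega_P^2}{T(T-1)}.
$$
Under any mechanism, $\widehat Q(\theta_*)$ therefore has mean $\mathbb E_\pi\|\mu\|^2$ and variance at most $v_T^2$. Chebyshev's inequality proves (i).

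In (ii), $m=\mu+\Delta$, so $\widehat Q(\theta)$ has mean $\mathbb E_\pi\|\mu\|^2+\|\Delta\|^2$. Also
$$
\operatorname{Var}\|\mu+\Delta\|^2\le2\operatorname{Var}\|\mu\|^2+8\tau^2\|\Delta\|^2.
$$
The variance of $\widehat Q(\theta)$ is thus at most $2v_T^2+8(\tau^2+\sigma^2/T)\|\Delta\|^2$. Acceptance requires a deviation of at least $\|\Delta\|^2/2$ from the mean, and Chebyshev's inequality proves (ii).

For (iii), complete the square in $\widehat Q$. Acceptance confines the squared distance from $\theta$ to the vertex to an interval of length $2v_T/(\sqrt\alpha|\widehat a|)$. The bound follows. ∎

## References

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20.

Andrews, D. W. K., M. J. Moreira and J. H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica* 74.

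Andrews, I., H. Barnhard and J. Carlson (2026). True and pseudo-true parameters. arXiv:2604.15563.

Armstrong, T. B. and M. Kolesár (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Bowden, J., G. Davey Smith and S. Burgess (2015). Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. *International Journal of Epidemiology* 44.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics* 23.

Chen, S. X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics* 38.

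Chernozhukov, V., C. Hansen and M. Jansson (2009). Admissible invariant similar tests for instrumental variables regression. *Econometric Theory* 25.

Chernozhukov, V., C. B. Hansen, L. Kong and W. Wang (2025). Plausible GMM: a quasi-Bayesian approach. arXiv:2507.00555.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* 52.

Conley, T. G., C. B. Hansen and P. E. Rossi (2012). Plausibly exogenous. *Review of Economics and Statistics* 94.

Gu, J. (2016). Neyman's C(α) test for unobserved heterogeneity. *Econometric Theory* 32.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Klartag, B. and J. Lehec (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Kline, P. (2026). Repairing locally misspecified GMM: an empirical Bayes approach. arXiv:2608.23925.

Kolesár, M., R. Chetty, J. Friedman, E. Glaeser and G. W. Imbens (2015). Identification and inference with many invalid instruments. *Journal of Business & Economic Statistics* 33.

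Lee, J. H. (2026). Profiled Anderson–Rubin test: robust inference allowing for direct effects of instruments. arXiv:2609.18150.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics* 17.

Martin, R. and C. Liu (2013). Inferential models: a framework for prior-free posterior probabilistic inference. *Journal of the American Statistical Association* 108.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56.

Stock, J. H. and J. H. Wright (2000). GMM with weak identification. *Econometrica* 68.
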